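# Worst-Case Sampling Schedules for a Fixed-Gain Inertial Navigation Observer With Known Gravity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fixed-gain, known-gravity observer of Wang and Tayebi (2020) is certified by a matrix inequality that covers all sequences of inter-measurement times in a window $[T_m,T_M]$, $0<T_m<T_M$. We ask which sequence is the worst. We assume noise-free measurements and an attitude loop within its known range of convergence. We show that stability is decided by a schedule that selects $T_M$ or $T_m$ according to which of two arcs a circle rotation visits. This gives a necessary and sufficient gain test, which uses $O(n^3)$ products of $2\times2$ matrices and has an explicit error exponentially small in $n$. The rotation can be irrational: for every window, uncountably many gains give convergence under every periodic schedule but not under a quasi-periodic one. Moreover, every irrational rotation number $\nu\in(0,1/2)$, with any arc length $\beta\in[\nu,1-\nu]\setminus\{1/2\}$, gives the unique worst stationary law for some gain and window. We also obtain pairs of $2\times2$ matrices whose unique maximizing law is aperiodic and is not a substitution image of a Sturmian law.

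*Key words:* Inertial navigation, hybrid observers, intermittent measurements, joint spectral radius, circle rotations

## 1 Introduction

This paper studies how the timing of landmark measurements affects an inertial navigation observer. Wang and Tayebi (2020) estimate attitude, position and velocity from continuous inertial data and from landmark measurements whose spacing is only known to lie in $[T_m,T_M]$. Their fixed gains must satisfy a linear matrix inequality (LMI) of the type developed by Ferrante et al. (2016) and Sferlazza et al. (2019). The LMI is sufficient for stability, but it does not identify the harmful timings. One might expect the worst timing to be a constant rate, or at least a repeating pattern.

The question concerns a joint spectral radius. For planar switched systems in continuous time, stability is decided by constant or periodic switching (Boscain, 2002; Margaliot and Langholz, 2003). In discrete time, periodic products approximate the largest growth rate (Berger and Wang, 1992), with an error smaller than any inverse power of the period bound (Morris, 2010). There are exponentially many such products, however, and none of them need attain the largest rate (Bousch and Mairesse, 2002; Kozyakin, 2007; Hare et al., 2011).

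In those counterexamples the optimal sequences are Sturmian, that is, codings of an irrational rotation by an arc whose length equals the rotation angle. Laskawiec (2024) classifies the optimal products in several regions of pairs of $2\times2$ matrices, and notes that the counterexamples in the literature lie in a region with real eigenvalues and Sturmian optimizers. Hare et al. (2013) obtain sequences of higher complexity, but in larger dimensions. For two matrices similar to plane rotations, Kozyakin (2022) reports numerical evidence of non-Sturmian optimizers and asks for a theory.

The velocity error of the observer also obeys the heavy-ball recursion with an arbitrarily varying curvature. Ugrinovskii et al. (2022) give a sufficient stability condition for that recursion by the circle criterion. The recent exact results of Pasechnyuk-Vilensky and Takáč (2026) concern gradients of a fixed strongly convex function, which form a different uncertainty class.

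We determine the form of the worst schedule for the known-gravity observer. It is a two-arc coding of a rotation, in which the arc length need not equal the angle (Theorem 1). This yields an exact stability test (Theorem 2). We then show that a set of (angle, arc length) pairs of positive area actually occurs, and that every irrational angle occurs in every window (Theorem 3). To our knowledge, this gives the first proved pairs of $2\times2$ matrices whose unique maximizing law is neither periodic nor a substitution image of a Sturmian law. Both matrices can be taken similar to rotations.

The idea of extracting a monotone circle map from a Barabanov norm, and of varying its rotation number continuously, is due to Kozyakin (2007), who used it for nonnegative triangular matrices. Here there is in general no invariant cone. Monotonicity comes instead from the fact that changing a sampling interval shears the error. Ties between the two intervals are resolved by time reversal, and the arc length is controlled through the limits of small and large jitter.

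Section 2 recalls the error dynamics and the tools. Section 3 states the results, and Section 4 gives an example. The main proofs are in the appendices.

## 2 Preliminary Material

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\rho(\cdot)$ for the spectral radius and $\{\cdot\}$ for the fractional part. Matrix norms are induced norms. For $R\in SO(3)$, let $|R|_I^2=\frac14\operatorname{tr}(I_3-R)$. The matrix $x^\times$ represents the cross product with $x$, and $\psi(A)^\times=(A-A^\top)/2$. A *law* is a shift-invariant probability measure on two-sided sequences.

### 2.2 Error Dynamics and Measurements

The errors of the fixed-gain, known-gravity observer (Wang and Tayebi, 2020, Section 3.1) satisfy

$$
\begin{aligned}
&\dot{\tilde R}=-\tilde R\eta^\times, &&\dot\eta=0, &&\dot{\tilde p}=\tilde v, &&\dot{\tilde v}=(I_3-\tilde R)g,\\
&\tilde R^+=\tilde R, &&\eta^+=k_R\psi(M\tilde R), &&\tilde p^+=(1-k_p)\tilde p, &&\tilde v^+=\tilde v-k_v\tilde p .
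\end{aligned}\tag{1}
$$

The second line applies at the measurement times $t_0<t_1<\cdots$. Here $g$ is the gravity vector, $M$ is the weighted covariance matrix of the landmarks, and $k_R,k_p,k_v>0$. Put $\mathsf x=(\tilde p,\tilde v)$ and $\zeta=(|\tilde R|_I^2+\|\eta\|^2)^{1/2}$.

**Assumption 1.** We have $0<T_m<T_M$, $0\le t_0\le T_M$, and $h_j:=t_{j+1}-t_j\in[T_m,T_M]$ for all $j$.

We call $(h_j)$ a *schedule*.

**Assumption 2.** The gain $k_R$ and the admissible values of $(\tilde R(0),\eta(0))$, which include $(I_3,0)$, are such that $\zeta(t)\le Ce^{-\lambda t}\zeta(0)$, with $C,\lambda>0$ independent of the schedule.

Wang and Tayebi (2020, Appendix B) prove this bound when three landmarks are non-collinear, $|\tilde R(0)|_I$ is below an explicit constant, and $k_R$ and $\|\eta(0)\|$ are small enough. That part of their proof does not involve $(k_p,k_v)$.

The values $\mathsf x_j$ just before the jumps satisfy

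$$
\mathsf x_{j+1}=(E(h_j)\otimes I_3)\mathsf x_j+d_j,\qquad
E(h)=\begin{bmatrix}1-k_p-k_vh&h\\-k_v&1\end{bmatrix},\tag{2}
$$

where $\|d_j\|\le C'e^{-\lambda T_mj}\zeta(0)$. We call $(k_p,k_v)$ *stabilizing* if the products of the matrices $E(h)$, $h\in[T_m,T_M]$, decay exponentially, uniformly over schedules.

Under Assumptions 1–2, this is equivalent to uniform exponential stability of $(\zeta,\mathsf x)=0$ for (1), with $\mathsf x(0)$ arbitrary. Sufficiency follows from variation of constants in (2), and necessity follows by taking $\zeta(0)=0$.

The LMI of Wang and Tayebi asks for a symmetric $P>0$ with

$$
(E(h)\otimes I_3)^\top P\,(E(h)\otimes I_3)<P\qquad\text{for all }h\in[T_m,T_M].\tag{3}
$$

Let $b=1-k_p$. The change of variables $(\tilde p,\tilde v)\mapsto(\tilde v-k_v\tilde p,\tilde v)$, which does not depend on $h$, turns $E(h)$ into

$$
\begin{bmatrix}1+b-k_vh&-b\\1&0\end{bmatrix}.\tag{4}
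$$

If $k_p<1$, multiplying the second variable by $\sqrt b$ turns (4) into $\sqrt b\,S(c(h))$, where

$$
S(c)=\begin{bmatrix}c&-1\\1&0\end{bmatrix},\qquad c(h)=\frac{2-k_p-k_vh}{\sqrt{1-k_p}} .\tag{5}
$$

Put $c_-=c(T_M)$, $c_+=c(T_m)$, $\mathcal I=[c_-,c_+]$ and $\delta=c_+-c_->0$. We identify a schedule with the sequence $c_j=c(h_j)$.

### 2.3 Joint Spectral Radius Framework

For any real $c_-<c_+$, define

$$
\Pi_n=S(c_{n-1})\cdots S(c_0),\qquad \varrho=\lim_{n\to\infty}\max_{c_j\in\mathcal I}\|\Pi_n\|^{1/n}.
$$

Since $S$ is affine, $\varrho$ is the joint spectral radius of the pair $S(c_\pm)$. It depends continuously on $c_\pm$ (see Wirth, 2002).

An eigenvector of $S(c)$ is a multiple of $(z,1)$ with $z+1/z=c$, so the pair has no common eigenvector. By the theorem of Barabanov (1988), there is therefore a norm on $\mathbb R^2$ with

$$
\max_{c\in\mathcal I}\|S(c)x\|_*=\max_{\pm}\|S(c_\pm)x\|_*=\varrho\|x\|_*\qquad\text{for all }x.\tag{6}
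$$

We have $\varrho>1$. Otherwise both matrices, which preserve area, would map the unit ball onto itself. The nontrivial shear $S(c_+)S(c_-)^{-1}$ would then have bounded powers.

A gain with $k_p<1$ is thus stabilizing if and only if $\sqrt b\,\varrho<1$, that is,

$$
\Lambda:=\varrho+\varrho^{-1}<\bar\Lambda:=\frac{2-k_p}{\sqrt{1-k_p}} .\tag{7}
$$

A law $\mu$ on $\mathcal I^{\mathbb Z}$ has growth exponent $\chi(\mu)=\inf_n\frac1n\int\log\|\Pi_n\|\,d\mu$. By subadditivity, the infimum is a limit and is the same for every induced norm. We call $\mu$ *maximizing* if $\chi(\mu)=\log\varrho$. Growth is always measured per measurement.

## 3 Worst-Case Sampling Schedules

### 3.1 Rotation Schedules and an Exact Test

The *rotation schedule* with parameters $\nu,\beta\in[0,1]$ and phase $\phi$ is

$$
h_j=\begin{cases}T_M,&\{\phi+j\nu\}<\beta,\\ T_m,&\text{otherwise.}\end{cases}\tag{8}
$$

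Let $\mu_{\nu,\beta}$ be its law when $\phi$ is uniform on $[0,1)$. The reflection $\phi\mapsto\beta-\phi$ shows that $\mu_{\nu,\beta}=\mu_{1-\nu,\beta}$.

**Theorem 1.** *Let Assumption 1 hold and let $0<k_p<1$. There is a pair $(\nu,\beta)$ such that every rotation schedule with these parameters satisfies $\|\Pi_n\|_*=\varrho^n$ for all $n$, and one of the following holds:*

*(a) $\nu=a/q$ in lowest terms and $\beta=m/q$, with $m$ an integer;*

*(b) $\nu$ is irrational, $0<\beta<1$, and $\mu_{\nu,\beta}$ is the only maximizing law.*

**Proof.** See Appendix A.

Let $W_{a,q,m}$ be the product $\Pi_q$ for $\nu=a/q$, $\beta=m/q$ and $\phi=0$. Define

$$
\varrho_n=\max\big\{\rho(W_{a,q,m})^{1/q}:\ 0\le a<q\le n,\ \gcd(a,q)=1,\ 0\le m\le q\big\},
$$

and $\Lambda_n=\varrho_n+\varrho_n^{-1}$. This maximum involves $O(n^3)$ products.

**Theorem 2.** *Let Assumption 1 hold.*

*(i) If $k_p\ge1$, the gain is stabilizing if and only if $k_vT_M<4-2k_p$, which is the stability condition for the constant schedule $h_j=T_M$.*

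*(ii) If $0<k_p<1$, then for every even $n\ge2$,*

$$
(1-2\varrho_n^{-n})\Lambda\le(1-2\varrho^{-n})\Lambda\le\Lambda_n\le\Lambda .\tag{9}
$$

*The gain is stabilizing if and only if, for some even $n$ (and then for all large even $n$),*

$$
\varrho_n+\varrho_n^{-1}<(1-2\varrho_n^{-n})\,\frac{2-k_p}{\sqrt{1-k_p}} .\tag{10}
$$

**Proof.** See Appendix B.

**Remark 1.** The norm (6) does not appear in (10). The test needs only traces of explicit matrices, and it certifies its own accuracy. It applies even when no periodic schedule is worst.

### 3.2 Quasi-Periodic Worst Cases

We call a gain with $k_p<1$ *$(\nu,\beta)$-critical* if $\sqrt{1-k_p}\,\varrho=1$ and $\mu_{\nu,\beta}$ is the only maximizing law.

**Theorem 3.** *(i) For every window $0<T_m<T_M$ and every irrational $\nu\in(0,1)$, there is a $(\nu,\beta)$-critical gain for some $\beta\in(0,1)$. These gains can be chosen distinct for distinct $\nu$.*

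*(ii) For every irrational $\nu\in(0,\frac12)$ and every $\beta\in[\nu,1-\nu]\setminus\{\frac12\}$, some window has a $(\nu,\beta)$-critical gain.*

**Proof.** See Appendix C.

**Corollary 4.** *Consider (1) under Assumptions 1–2, with a $(\nu,\beta)$-critical gain, where $\nu$ is irrational and $0<\beta<1$.*

*(a) All errors converge exponentially under every periodic schedule. They also do so almost surely under every ergodic law other than $\mu_{\nu,\beta}$, including every i.i.d. law.*

*(b) Under each schedule (8), if $\zeta(0)=0$, then $\inf_t\|\mathsf x(t)\|>0$ for all $\mathsf x(0)$ outside a proper subspace.*

**Proof.** By (6), all products of the matrices $E(h)$ are bounded by a constant $K$.

In case (a), the law is not maximizing. The Furstenberg–Kesten theorem gives $\|E(h_j)\cdots E(h_0)\|\le K_1\lambda_1^j$ almost surely, with $\lambda_1<1$ and $K_1$ depending on the schedule. The inverses $E(h)^{-1}$ are bounded by some $K_2\ge1$, so

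$$
\|E(h_j)\cdots E(h_i)\|\le\min\{K,\ K_1\lambda_1^jK_2^i\}.
$$

In the variation of constants formula for (2), use the second bound for $i\le\varepsilon j$ and the first for $i>\varepsilon j$. For small $\varepsilon>0$, both parts decay exponentially.

In case (b), the schedule lies in the support of a maximizing law, so $\|\Pi_n\|_*=\varrho^n$ for all $n$ (Appendix A, Step 1). The quantity $\varrho^{-n}\|\Pi_nx\|_*$ decreases to a seminorm of $x$, which is nonzero by compactness. Its kernel is a proper subspace. The flow and jump maps have bounded inverses, so the lower bound also holds between measurements. ∎

**Remark 2.** Keep $c_\pm$ fixed and decrease $k_p$ slightly, adjusting $k_vT_m$ and $k_vT_M$ through (5). Schedule (8) then produces exponential divergence. Given $n$, compactness shows that all schedules of period at most $n$ remain exponentially stable if the change is small enough. Hence no fixed bound on the period suffices to detect exponential instability.

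**Corollary 5.** *For every irrational $\nu\in(0,1)$ there are $-2<c_-<c_+<2$ such that the pair $S(c_\pm)$ has the unique maximizing law $\mu_{\nu,\beta}$, with $\beta\notin\mathbb Z+\nu\mathbb Z$.*

**Proof.** See Appendix C.

**Remark 3.** Both matrices in Corollary 5 are similar to rotations, as in the experiments of Kozyakin (2022). For $\beta\notin\mathbb Z+\nu\mathbb Z$, sequence (8) has $2n$ distinct blocks of length $n$ for all large $n$ (Rote, 1994; Alessandri and Berthé, 1998). A substitution image of a Sturmian sequence has at most $n+O(1)$ such blocks (Cassaigne, 1998). These optimizers therefore cannot be obtained by substitution from the known Sturmian ones.

### 3.3 Comparison With the LMI

**Proposition 6.** *Let Assumption 1 hold. If $k_p\ge1$, then (3) is feasible if and only if $k_vT_M<4-2k_p$. If $k_p<1$, it is feasible if and only if $k_vT_M<4-2k_p$ and*

$$
\arcsin\sqrt{\frac{k_vT_M}{4-2k_p}}-\arcsin\sqrt{\frac{k_vT_m}{4-2k_p}}<\arcsin\frac{k_p}{2-k_p}.\tag{11}
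$$

*For every window, (3) is infeasible on a nonempty open set of stabilizing gains.*

**Proof.** See Appendix D.

**Remark 4.** The boundary in (11) is not new. It is the circle-criterion bound of Ugrinovskii et al. (2022, Theorem 3), written in the variables of the observer. Wang and Tayebi (2020) left the feasibility of (3) to a numerical procedure, which (11) replaces in the known-gravity case.

## 4 Numerical Example

Take $T_m=0.02$ s, $T_M=0.14$ s, $k_p=0.75$ and $k_v=12.5$. The left side of (11) is about $0.669$ and the right side is about $0.644$, so the LMI is infeasible.

Here $c_+=2$, $c_-=-1$ and $\bar\Lambda=2.5$, and all traces are integers. Let $r=(2+\sqrt3)^{1/2}$. The last row of the table is rounded.

| $q$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| $\max_{a,m}\lvert\operatorname{tr}W_{a,q,m}\rvert$ | 2 | 4 | 7 | 10 | 26 | 16 | 97 | 178 |
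| $r^q+r^{-q}$ | 2.45 | 4 | 7.35 | 14 | 26.9 | 52 | 100.4 | 194 |

Thus $\varrho_8=r$, $\Lambda_8=\sqrt6<2.45$ and $\varrho_8^8>193$. The right side of (10) exceeds $2.47$. The gain is therefore stabilizing.

## 5 Conclusion

For the fixed-gain observer with known gravity, stability under arbitrary sampling in a window is decided by a rotation schedule. This gives an exact gain test, and the deciding schedule need not be periodic.

The critical gains are obtained by a continuity argument, and we do not give their numerical values. We have not determined all pairs $(\nu,\beta)$ that occur. The observer with gravity estimation is not covered, because its error has order three and depends quadratically on the sampling interval.

## Appendix A. Proof of Theorem 1

The argument applies to any real $c_-<c_+$. A *solution* for $\mathbf c=(c_j)$ is a sequence with

$$
u_{j+1}+u_{j-1}=c_ju_j .\tag{A.1}
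$$

Equivalently, $x_j=(u_j,u_{j-1})$ satisfies $x_{j+1}=S(c_j)x_j$.

**Step 1: Extremal sequences.** Call $\mathbf c\in\mathcal I^{\mathbb Z}$ *extremal* if, for every $n$, each product of $n$ consecutive factors has $*$-norm $\varrho^n$. By (6) and compactness, these sequences form a nonempty compact shift-invariant set.

We have $\|\Pi_n\|_*\le\varrho^n$, and $\chi$ is an infimum. A law is therefore maximizing if and only if it is supported on this set (compare Morris, 2013). In particular, maximizing laws exist.

An extremal sequence has an *extremal solution*, meaning one with $\|x_j\|_*=\varrho^j$ for all $j\in\mathbb Z$. To obtain it, take a vector attaining the norm of the product over $[-n,n)$, normalize its trajectory at time $0$, and pass to a limit.

Finally, $S(c)^\top=DS(c)D$ with $D=\operatorname{diag}(1,-1)$. Reversing a product thus preserves its Euclidean norm, so the time reversal of a maximizing law is maximizing.

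**Step 2: Winding.** Represent a direction by $(\cos\pi\theta,\sin\pi\theta)$. The action of $S(c)$ on directions lifts to the increasing homeomorphism

$$
F_c(\theta)=\tfrac1\pi\operatorname{arccot}(c-\tan\pi\theta)\in(0,1),\qquad |\theta|<\tfrac12,
$$

extended by $F_c(-\frac12)=0$ and $F_c(\theta+1)=F_c(\theta)+1$. It is jointly continuous, and it is nonincreasing in $c$.

Let $\Theta_n=F_{c_{n-1}}\circ\cdots\circ F_{c_0}(0)$. The displacement of any other initial point differs from $\Theta_n$ by at most $1$. Hence $\int\Theta_n\,d\mu$ is additive in $n$ up to an error of $1$, and there is a number $\operatorname{rot}(\mu)$ with

$$
\Big|\operatorname{rot}(\mu)-\frac1n\int\Theta_n\,d\mu\Big|\le\frac1n .
$$

So $\operatorname{rot}$ is weakly continuous on laws with a common compact alphabet. Lowering the $c_j$ cannot decrease it.

Along a solution without zeros, $\lfloor\theta_{j+1}\rfloor-\lfloor\theta_j\rfloor$ equals $1$ if $u_{j-1}u_j<0$, and $0$ otherwise. Thus $\Theta_n$ counts sign changes up to a bounded error. This has three consequences.

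- (W1) Reversing a block changes $\Theta_n$ by a bounded amount, since (A.1) is symmetric in time.
- (W2) A constant sequence $c$ has $\operatorname{rot}=\frac1\pi\arccos(c/2)$ for $|c|\le2$. The value is $0$ for $c\ge2$ and $1$ for $c\le-2$.
- (W3) If $|c_0|\ge2$ almost surely, then $\operatorname{rot}(\mu)=\mu(c_0<0)$. Indeed, starting from $u_{-1}=u_0=1$, each ratio $u_{j+1}/u_j$ has modulus at least $1$ and the sign of $c_j$.

**Step 3: A threshold rule.** The function $f(r)=\|(r,1)\|_*$ is convex and tends to infinity at both ends. Since $S(c)(1,s)=(c-s,1)$, the better endpoint of $\mathcal I$ at $(1,s)$ is given by the sign of

$$
\Delta(s)=f(c_+-s)-f(c_--s)=\int_{c_-}^{c_+}f'(c-s)\,dc .
$$

This continuous function is nonincreasing, positive near $-\infty$ and negative near $+\infty$. Let $[s_1,s_2]$ be its zero set. Write the midpoint as $s^*=\tan\pi\theta^*$, with $|\theta^*|<\frac12$.

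If $s_1<s_2$, then $f'(c-s_1)=f'(c-s_2)$ for almost every $c\in\mathcal I$. Monotonicity of $f'$ and $\Delta(s_1)=0$ then show that

$$
f\text{ is constant on }[c_--s_2,\ c_+-s_1].\tag{A.2}
$$

Define $F=F_{c_+}$ on $[-\frac12,\theta^*)+\mathbb Z$ and $F=F_{c_-}$ on $[\theta^*,\frac12)+\mathbb Z$. By (6), each step of this rule multiplies the $*$-norm by $\varrho$.

The map $F$ is continuous at $\frac12$ and jumps upward at $\theta^*$. It is therefore strictly increasing, and it commutes with integer translations. The displacement $F^n(\theta)-\theta$ varies by at most $1$ with $\theta$, so there is a number $\nu$ with

$$
|F^n(\theta)-\theta-n\nu|\le1\qquad\text{for all }n\ge 0,\ \theta\in\mathbb R.\tag{A.3}
$$

Call a time $j$ *irregular* for a nonzero solution if $u_j\neq0$ and, with $s=u_{j-1}/u_j$, either $s<s^*$ and $c_j<c_+$, or $s>s^*$ and $c_j>c_-$. All other times are *regular*. At a regular time,

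$$
F(\theta_j-)\le\theta_{j+1}\le F(\theta_j).\tag{A.4}
$$

Over $n$ consecutive regular times, strict monotonicity gives $F^n(\theta_j-1)<\theta_{j+n}\le F^n(\theta_j)$. Hence

$$
\theta_{j+n}-\theta_j=n\nu+O(1).\tag{A.5}
$$

**Step 4: Ties.** An extremal solution may have irregular times. The next two lemmas control them.

**Lemma A.1.** *Let $u$ be an extremal solution, and let $w$ solve the same equation with $w_k\to0$ as $k\to+\infty$. Then $w_j=0$ at every irregular time $j$ of $u$.*

**Proof.** Suppose that $s=u_{j-1}/u_j<s^*$ and $c_j<c_+$; the other case is symmetric. If $s<s_1$, then $\Delta(s)>0$, and convexity gives $f(c_j-s)<f(c_+-s)$. This contradicts extremality.

Hence $s_1\le s<s^*<s_2$, and $u_{j+1}/u_j=c_j-s$ is interior to the interval (A.2). Near $x_{j+1}$, the norm is thus a constant multiple of the modulus of the second coordinate.

Put $y_k=(w_k,w_{k-1})$. For each real $t$, the sequence $\varrho^{-k}\|x_k+ty_k\|_*$ is nonincreasing and tends to $1$. So $\|x_{j+1}+ty_{j+1}\|_*\ge\|x_{j+1}\|_*$. For small $t$ of either sign, this reads $|u_j+tw_j|\ge|u_j|$. Since $u_j\ne0$, we get $w_j=0$. ∎

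**Lemma A.2.** *Suppose that $\mathbf c$ and its reversal are extremal. Then some tail $(c_i)_{i>j}$, read either forwards or backwards, has a nonzero solution for which all its times are regular.*

**Proof.** Let $u$ be an extremal solution for $\mathbf c$. Let $(w_{-k})_k$ be an extremal solution for $(c_{-k})_k$. Then $w$ solves (A.1), $w$ tends to zero at $+\infty$, and $u$ tends to zero at $-\infty$. The two solutions are independent, so they have no common zero.

If $u$ has no irregular time, we are done. Otherwise let $j$ be irregular for $u$. Suppose that some index $i>j$ is irregular for $w$ read backwards. Lemma A.1, applied in reversed time, gives $u_i=0$. Hence $w_i\neq0$.

Replace $c_i$ by a different value $c_i'\in\mathcal I$. Since $u_i=0$, the sequence $u$ is still an extremal solution, and $j$ is still irregular. The new equation has the solution $w'$ equal to $w$ at indices $k\ge i$ and to $w+tu$ at indices $k\le i$, where

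$$
t=(c_i'-c_i)\,w_i/u_{i-1}\ne0 .
$$

Lemma A.1 gives $w_j=w_j'=0$. Thus $u_j=0$, which is impossible at an irregular time. ∎

By Step 1, Lemma A.2 applies almost surely under any maximizing law. By (A.5) and (W1), $\Theta_n/n\to\nu$ almost surely. Therefore

$$
\operatorname{rot}(\mu)=\nu\qquad\text{for every maximizing law }\mu.\tag{A.6}
$$

In particular, $\nu\in[0,1]$ depends only on $(c_-,c_+)$.

**Step 5: The rational case.** Let $\nu=a/q$ in lowest terms, and let $\theta_j=F^j(0)$. For each $i$, the sequence $\theta_{i+kq}-ka$ is monotone in $k$, and it is bounded by (A.3). It eventually stays in one of the intervals defining $F$. The sequence $c_j$ chosen by the rule is thus eventually $q$-periodic.

If $F^k(\theta)\le\theta+l$ for integers $k\ge1$ and $l$, iteration gives $k\nu\le l$. The same holds with both inequalities reversed. So $F^k(\theta)-\theta-l$ has the sign of $k\nu-l$ whenever the latter is nonzero.

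Any $q$ consecutive points $\theta_j$ therefore have, modulo $1$, the cyclic order of the points $ja/q$. Those lying in $[\theta^*,\frac12)$ are consecutive in this order. If there are $m$ of them, the eventual period is a cyclic shift of that of (8) with $\beta=m/q$. Every step of the rule multiplies the norm by $\varrho$, which proves (a).

**Step 6: The irrational case.** Define $H(\theta)=\limsup_n(F^n(\theta)-n\nu)$. This function is nondecreasing, and

$$
H(\theta+1)=H(\theta)+1,\qquad H\circ F=H+\nu .
$$

Its range is dense, so it is continuous. By (A.4), $H(\theta_{j+1})=H(\theta_j)+\nu$ at every regular time.

Add a constant so that $H(\theta^*)=0$, and put $\beta=H(\frac12)$. At a regular time, $c_j=c_-$ if $\{H(\theta_j)\}\in(0,\beta)$, and $c_j=c_+$ if $\{H(\theta_j)\}\in(\beta,1)$. A regular half-line thus agrees with a schedule (8), except at two indices at most. By the reflection $\phi\mapsto\beta-\phi$, the same holds for its reversal.

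By Lemma A.2, almost every sequence under a maximizing law $\mu$ eventually agrees with a schedule (8). Equidistribution shows that its empirical measures converge to $\mu_{\nu,\beta}$. Integrating with respect to the invariant measure $\mu$ gives $\mu=\mu_{\nu,\beta}$.

Each finite block of (8) occurs for an interval of phases. Every schedule (8) therefore lies in the support of this law, and is extremal.

If $\beta$ were $0$ or $1$, a constant sequence $c$ would be maximizing. Then $\varrho>1$ would force $|c|>2$, and (W2) and (A.6) would give $\nu\in\{0,1\}$. This contradiction completes the proof of (b). ∎

## Appendix B. Proof of Theorem 2

**Part (i).** Here $b\le0$. Put $t(h)=1+b-k_vh$. Matrix (4) is Schur stable if and only if $|t(h)|<1-|b|$, that is, $0<k_vh<4-2k_p$. This proves necessity.

Conversely, let $\bar t=\max_h|t(h)|<1-|b|$, and choose $\gamma\in(|b|,1-\bar t)$. The Cauchy–Schwarz inequality gives

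$$
(t(h)x_1+|b|x_2)^2\le\bar t\,x_1^2+|b|\,x_2^2 .
$$

So $x_1^2+\gamma x_2^2$ is a common strict Lyapunov function.

**Part (ii).** Since $1\le\varrho_n\le\varrho$, only the middle inequality of (9) needs proof. We may assume that $\varepsilon:=2\varrho^{-n}<1$. Let $n=2L$, and take $(\nu,\beta)$ from Theorem 1.

Dirichlet's theorem gives coprime integers $a,q$ with $1\le q\le n$ and $|q\nu-a|\le1/(n+1)$. For each $j$, the phases with $c_j\ne c_{j+q}$ have measure at most $2/(n+1)$. Since $2L<n+1$, some phase satisfies

$$
c_{j+q}=c_j,\qquad 0\le j<L.\tag{B.1}
$$

For $0<k<q$ we have $|k\nu-ka/q|<1/q$. Any $q$ consecutive points $\phi+j\nu$ thus have the cyclic order of the points $ja/q$. It follows that

$$
W=S(c_{L+q-1})\cdots S(c_L)
$$

is a cyclic permutation of some $W_{a,q,m}$, with $a$ reduced modulo $q$.

Take an extremal solution, and put $\hat x_j=\varrho^{-j}x_j$, $x=\hat x_L$ and $x'=\hat x_{L+q}$. Choose a row vector $\ell'$ of dual norm one with $\ell'x'=1$, and put $\ell=\varrho^{-q}\ell'W$. Then $\ell$ has dual norm at most one, and $\ell x=1$. The identity $W+W^{-1}=(\operatorname{tr}W)I_2$ gives

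$$
\operatorname{tr}W=\varrho^q\,\ell x'+\varrho^{-q}\,\ell'x .\tag{B.2}
$$

By (B.1), $[x\ \ x']=\varrho^{-L}\Pi_L[\hat x_0\ \ \hat x_q]$. Since $\det\Pi_L=1$,

$$
1-(\ell x')(\ell'x)=\det\begin{bmatrix}\ell x&\ell x'\\ \ell'x&\ell'x'\end{bmatrix}
=\varrho^{-n}\det\begin{bmatrix}\ell\hat x_0&\ell\hat x_q\\ \ell'\hat x_0&\ell'\hat x_q\end{bmatrix}\le\varepsilon ,
$$

because all entries have modulus at most one. So $\ell x'$ and $\ell'x$ have the same sign, and each has modulus at least $1-\varepsilon$. By (B.2),

$$
\varrho_n^q+\varrho_n^{-q}\ge|\operatorname{tr}W|\ge(1-\varepsilon)(\varrho^q+\varrho^{-q}).
$$

For $0\le\gamma'\le\gamma$, the ratio $\cosh(q\gamma')/\cosh(q\gamma)$ is nonincreasing in $q>0$. Hence $\Lambda_n\ge(1-\varepsilon)\Lambda$, which proves (9).

If (10) holds, then $1-2\varrho_n^{-n}>0$, and (9) gives (7). Conversely, (9) shows that $\varrho_n\to\varrho>1$. So (7) implies (10) for all large even $n$. ∎

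## Appendix C. Proofs of Theorem 3 and Corollary 5

We treat $c_-<c_+$ as free parameters and recover the gains at the end.

**Step 1: Continuity.** Take parameters converging to $(c_-,c_+)$, with maximizing laws $\mu_k$. Let $\mu$ be a weak limit point of these laws. It is supported on $\mathcal I^{\mathbb Z}$. Continuity of $\varrho$ gives $\frac1n\int\log\|\Pi_n\|\,d\mu\ge\log\varrho$ for every $n$, so $\mu$ is maximizing. By (A.6) and the continuity of $\operatorname{rot}$, the function $\nu(c_-,c_+)$ is continuous.

Fix an irrational $\nu_0\in(0,1)$. Put $\vartheta=\pi\nu_0$ and

$$
\mathcal L=\{(c_-,c_+):\ \nu(c_-,c_+)=\nu_0\}.
$$

On $\mathcal L$ the maximizing law is unique, and so it varies continuously. Since $\int c_0\,d\mu=c_+-\beta\delta$, the arc length $\beta$ is continuous on $\mathcal L$.

No constant sequence is maximizing on $\mathcal L$, so $|c_\pm|<\Lambda$ there. The function

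$$
\kappa=\frac{\Lambda-c_-}{\Lambda-c_+}=1+\frac{\delta}{\Lambda-c_+}
$$

is therefore continuous on $\mathcal L$. Monotonicity of $\operatorname{rot}$ and (W2) also give

$$
c_-\le2\cos\vartheta\le c_+\qquad\text{on }\mathcal L.\tag{C.1}
$$

**Step 2: Connectedness.** For $0<\delta_0<\delta_1$, consider the quadrilateral

$$
\delta_0\le\delta\le\delta_1,\qquad c_+\ge-2,\qquad c_-\le2 .
$$

By (W3), $\nu=1$ on the side $c_+=-2$, and $\nu=0$ on the opposite side $c_-=2$.

We use the standard crossing lemma, a case of the theorem of Browder (1960). If a continuous function on a rectangle is above a value on one side and below it on the opposite side, then a connected subset of that level set meets the other two sides. Thus $\mathcal L$ contains a connected subset of the quadrilateral that joins $\delta=\delta_0$ to $\delta=\delta_1$.

**Step 3: Small jitter.** We show that $\kappa\to1$ and $\beta\to\frac12$ as $\delta\to0$ in $\mathcal L$. The first limit follows from $\Lambda-c_+\ge2-c_+\to2-2\cos\vartheta>0$.

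For the second, we use Prüfer variables (see Kiselev et al., 1998). By (C.1), a sequence with values $c_\pm$ can be written as $c_j=2\cos\vartheta+e_j$, where

$$
e_j=\bar e+\tfrac12\delta\sigma_j,\qquad|\bar e|\le\tfrac12\delta,\qquad\sigma_j=\pm1 .
$$

For a nonzero solution, put $z_j=\mathrm e^{\mathrm i\vartheta}u_j-u_{j-1}$ and $\varphi_j=\arg z_j$. Then $|z_j|$ is a norm of $x_j$, and

$$
z_{j+1}=\mathrm e^{\mathrm i\vartheta}\Big(z_j+\frac{e_j\operatorname{Im}z_j}{\sin\vartheta}\Big).
$$

Uniformly over sequences and solutions, it follows that

$$
\varphi_{j+1}=\varphi_j+\vartheta+O(\delta),\qquad
\log\frac{|z_{j+1}|}{|z_j|}=\frac{e_j\sin2\varphi_j}{2\sin\vartheta}+O(\delta^2).\tag{C.2}
$$

Let $\langle\cdot\rangle$ denote a time average, taken along a subsequence on which the averages in question converge. For each Riemann integrable $2\pi$-periodic function $G$,

$$
\langle G(\varphi_j)\rangle=\frac1{2\pi}\int_0^{2\pi}G+o(1)\qquad(\delta\to0),\tag{C.3}
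$$

again uniformly. For continuous $G$, choose a block length $K$ for which all averages along the irrational rotation by $\vartheta$ are close to the integral. On each such block, $\varphi_j$ stays within $O(K\delta)$ of an orbit of that rotation. The general case follows by bounding $G$ between continuous functions.

By (C.2) and (C.3), the growth exponent of the solution is

$$
\frac{\delta}{4\sin\vartheta}\big(\langle\sigma_j\sin2\varphi_j\rangle+o(1)\big).
$$

The angle $\varphi_j$ is known before $c_j$ is chosen. Choosing $\sigma_j$ to have the sign of $\sin2\varphi_j$ makes the average equal to $2/\pi+o(1)$. An extremal solution of a worst rotation schedule grows at least as fast. Along it, therefore,

$$
\big\langle|\sin2\varphi_j|-\sigma_j\sin2\varphi_j\big\rangle=o(1).
$$

Fix $\varepsilon>0$. By (C.3), the indices with $|\sin2\varphi_j|\le\varepsilon$ have density $O(\varepsilon)+o(1)$. Among the remaining indices, those where $\sigma_j$ and $\sin2\varphi_j$ have opposite signs have density $o(1)/\varepsilon$. The indices with $\sin2\varphi_j<0$ have density $\frac12+o(1)$. Since $\beta$ is the density of $\sigma_j=-1$, letting $\delta\to0$ and then $\varepsilon\to0$ gives $\beta\to\frac12$.

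**Step 4: Large jitter.** We show that on $\mathcal L$, $\beta=\nu_0$ for all large $\delta$, and $\kappa\to\infty$ as $\delta\to\infty$.

Let $\bar c=\max|c_\pm|\ge\delta/2$. Constant sequences give a lower bound on $\varrho$, and the maximum norm gives an upper bound:

$$
\bar c-1\le\varrho\le(1+|c_-|)^{\beta}(1+|c_+|)^{1-\beta}.\tag{C.4}
$$

If $c_+\ge2$, replace $c_-$ by $\min(c_-,-2)$ in the maximizing law. Monotonicity and (W3) give $\nu_0\le\beta$. Similarly, $c_-\le-2$ implies $\beta\le\nu_0$.

Suppose that $\delta$ is large and $c_->-2$. By (C.1), $|c_-|<2$ and $c_+=\bar c$. Then (C.4) gives $\bar c-1\le3(1+\bar c)^{1-\nu_0}$, which fails for large $\bar c$. Likewise, $c_+<2$ would give $\bar c-1\le3(1+\bar c)^{\nu_0}$.

Hence $c_-\le-2$, $c_+\ge2$ and $\beta=\nu_0$ for all large $\delta$. Now (C.4) forces $|c_\pm|/\bar c\to1$ and $\varrho/\bar c\to1$. So $\Lambda-c_+=o(\delta)$, and $\kappa\to\infty$.

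**Step 5: Recovering the gains.** Given a point of $\mathcal L$, put

$$
k_p=1-\varrho^{-2},\qquad k_vT_m=\frac{\Lambda-c_+}{\varrho},\qquad k_vT_M=\frac{\Lambda-c_-}{\varrho}.
$$

These numbers are positive, and (5) returns the same $c_\pm$. The gain is $(\nu_0,\beta)$-critical, and $T_M/T_m=\kappa$. Every window with this ratio is obtained by a choice of $k_v$.

By Steps 2–4, $\kappa$ takes every value in $(1,\infty)$ on $\mathcal L$. For a fixed window the gain determines $c_\pm$, and hence $\nu_0$. This proves (i).

By the same steps, $\beta$ takes on $\mathcal L$ every value between $\nu_0$ (included) and $\frac12$ (excluded). Apply this with $\nu_0=\nu$ and with $\nu_0=1-\nu$. Since $\mu_{\nu,\beta}=\mu_{1-\nu,\beta}$, this proves (ii). ∎

**Proof of Corollary 5.** Take $\nu_0=\nu$. By (C.1), there is $\delta_1>0$ such that $|c_\pm|<2$ at all points of $\mathcal L$ with $\delta\le\delta_1$.

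Suppose that $\beta$ belongs to the countable set $\mathbb Z+\nu\mathbb Z$ at all these points. Then it is constant on each connected set from Step 2. Letting $\delta_0\to0$ and using Step 3, we find points of the compact set $\mathcal L\cap\{\delta=\delta_1\}$ at which $\beta\to\frac12$. So $\beta=\frac12$ at some point of that set. This is a contradiction, since $\frac12\notin\mathbb Z+\nu\mathbb Z$. ∎

## Appendix D. Proof of Proposition 6

Condition (3) is equivalent to the existence of a common strict quadratic Lyapunov function for the $2\times2$ matrices $E(h)$. One direction follows by restricting to one spatial coordinate, and the other by taking a Kronecker product with $I_3$. By convexity, it suffices to consider $h=T_m$ and $h=T_M$. The case $k_p\ge1$ was proved in Appendix B.

Let $k_p<1$. Up to scale, every positive definite $2\times2$ matrix has the form

$$
P=\begin{bmatrix}r&-\cos\gamma\\-\cos\gamma&1/r\end{bmatrix},\qquad r>0,\quad0<\gamma<\pi .
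$$

Put $y=r+1/r$, and let $s\ge1$ be the norm of $S(c)$ induced by $P$. Then

$$
(s+s^{-1})^2=2+\operatorname{tr}\big(P^{-1}S(c)^\top PS(c)\big)=y^2+\frac{(c-y\cos\gamma)^2}{\sin^2\gamma}.
$$

The LMI requires $s+s^{-1}<\bar\Lambda$ at $c=c_\pm$. This forces $y=\bar\Lambda\cos\xi$ with $0<\xi\le\xi_0:=\arccos(2/\bar\Lambda)$. The requirement then becomes

$$
\bar\Lambda\cos(\gamma+\xi)<c_-<c_+<\bar\Lambda\cos(\gamma-\xi).
$$

It implies that $c_\pm=\bar\Lambda\cos\alpha_\pm$, with $0<\alpha_+<\alpha_-<\pi$ and $\alpha_--\alpha_+<2\xi_0$. Conversely, given such angles, take $\gamma=(\alpha_-+\alpha_+)/2$ and $\xi$ slightly larger than $(\alpha_--\alpha_+)/2$. The criterion (11) now follows from

$$
\frac{c(h)}{\bar\Lambda}=1-\frac{k_vh}{2-k_p},\qquad\sin\xi_0=\frac{k_p}{2-k_p}.
$$

For the last claim, fix the window. The left side of (11) increases strictly from zero with $k_v$. For small $k_p$, there is thus a small $k_v$ giving equality, with $c_\pm>0$. Taking $\xi=\xi_0$ and $\gamma=(\alpha_-+\alpha_+)/2<\pi/2$ gives both matrices $S(c_\pm)$ the $P$-norm $b^{-1/2}$.

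Suppose that this gain is not stabilizing. Then $\varrho=b^{-1/2}$, and some product of three factors $S(c_\pm)$ has $P$-norm $\varrho^3$. Each factor attains its norm on just one line, so two of the first three vectors of a maximizing trajectory are parallel. Some product of length $q\le2$ therefore has spectral radius $\varrho^q$, as in Dai et al. (2011, Theorem C).

This is impossible, because $|c_\pm|<\bar\Lambda$ and

$$
|\operatorname{tr}S(c_+)S(c_-)|=|2-\bar\Lambda^2\sin^2\gamma|<\bar\Lambda^2-2 .
$$

The gain is thus stabilizing, and so are all nearby gains by continuity of $\varrho$. Those for which the left side of (11) exceeds the right side form a nonempty open set. ∎
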